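# Inference with Approximate Balancing Weights in Clustered Observational Studies: A Sharp Condition on the Cluster Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a clustered observational study, whole groups are treated or left untreated. Ben-Michael, Page and Keele (2023) proposed balancing weights for such studies. They stated a central limit theorem that assumes negligible imbalance after weighting, and a variance estimator that assumes a uniformly consistent outcome model. We replace both assumptions by conditions on the design and give an explicit consistent variance estimator. The results cover finite feature sets, arbitrary continuous kernels, and unequal, growing clusters. For an outcome model of Sobolev smoothness $s$ with $d_w$ cluster-level covariates, the decisive quantity is $\sum_\ell p_\ell^{1+2s/d_w}$, where $p_\ell$ is the share of the sample in cluster $\ell$. With a vanishing penalty, asymptotic normality holds uniformly if and only if this sum is of smaller order than the sampling variance. When cluster sizes are comparable, no estimator of any kind attains the sampling-variance rate beyond this threshold.

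## 1 Introduction

Many treatments are adopted by schools, hospitals or physicians and then reach every student or patient in their care. Without randomization, an analysis must adjust for characteristics of both the groups and their members. Ben-Michael, Page and Keele (2023), henceforth BPK, do so by weighting the control units. Their weights minimize covariate imbalance plus a random-effects variance penalty.

BPK's Theorem 1 says that the resulting estimator is asymptotically normal *if* the worst-case imbalance is negligible. For support they cite results on independent observations. Clustering, however, creates a new difficulty. When the intra-class correlation (ICC) is small, enlarging the clusters reduces the standard error but supplies no new values of the cluster-level covariates. The imbalance in those covariates can therefore overtake the standard error.

In this article, we determine when that happens. First, we prove asymptotic normality for BPK's weights with no hypothesis on the imbalance and no smoothness of the propensity score. A finite feature set requires only that no cluster dominates the sample or the variance. An arbitrary continuous kernel is covered when the variance is of the order implied by the number of clusters. For Sobolev classes, the condition for uniform validity is

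$$\sum_\ell p_\ell^{\,1+2s/d_w}=o(v_n),\tag{1}$$

where $v_n$ is the order of the sampling variance. Second, we give one variance estimator that is consistent in all three cases. Third, we show that (1) is necessary, for every profile of cluster sizes and every rule that produces bounded weights from the covariates. Finally, for comparable sizes, we show that the same threshold limits all estimators.

The closest earlier results concern independent units. Hirshberg, Maleki and Zubizarreta (2019) prove that unconstrained kernel balancing weights have negligible bias. Kong (2025) obtains worst-case bias $o_p(n^{-1/2})$ over Donsker classes when the inverse propensity weight belongs to a multiple of the class. Hirshberg and Wager (2021) study augmented estimators, and Armstrong and Kolesár (2021) widen intervals to allow for bias. For clustered data, Hansen and Lee (2019) give general limit theorems. Shimizu (2024) studies local regression, and Noack, Olma and Rothe (2026) study discontinuity designs. Ben-Michael, Feller and Keele (2026) consider weighting when treatment varies within clusters. We know of no earlier result that verifies BPK's hypothesis for growing clusters or identifies the threshold (1).

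Our proofs adapt several known ideas. Comparing optimized weights with inverse propensity weights follows Kallus (2020), and the link between balancing and ridge regression appears in Hirshberg et al. (2019). Our local correction of the weights is the calibration of Deville and Särndal (1992). Using cubes of data-dependent size to avoid a logarithmic loss is due, in the quadrature setting, to Krieg and Sonnleitner (2020). See Migliorati and Nobile (2018) and Neumayer, Schäfer and Ullrich (2026) for positive quadrature on independent nodes. The random-sign perturbations in our lower bounds follow Robins et al. (2009).

Section 2 describes the design, Section 3 bounds the imbalance, and Section 4 treats inference and its limits. Section 5 concludes. All proofs are in the Supplement.

## 2 The Clustered Design

### 2.1 Notation

There are $n$ units in $m$ clusters. Cluster $\ell$ has size $N_\ell$, share $p_\ell=N_\ell/n$, treatment $A_\ell\in\{0,1\}$ and covariates $W_\ell$. Unit $i$ belongs to cluster $J_i$ and has covariates $X_i$. We write $Z_i=(W_{J_i},X_i)$, which takes values in a compact metric space $\mathcal Z$. The control and treated units form the sets $\mathcal I_0$ and $\mathcal I_1$, of sizes $n_0$ and $n_1$.

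We condition on the sizes and treatments throughout, and write $\mathcal D$ for the collection of all covariates. Distributions may change with $n$.

Let $\rho=\rho_n\in[0,1]$ be the non-random ICC used by the analyst. Define

$$\kappa_\ell=1+(N_\ell-1)\rho,\qquad v_n=\frac1{n^2}\sum_{A_\ell=0}N_\ell\kappa_\ell,\qquad \omega_n=\frac{\max_{A_\ell=0}N_\ell\kappa_\ell}{\sum_{A_\ell=0}N_\ell\kappa_\ell}.$$

Here $\kappa_\ell$ is the design effect of cluster $\ell$, and $\omega_n$ is the largest share of $v_n$ due to one cluster.

### 2.2 Estimand and Assumptions

Control outcomes satisfy $Y_i=g(Z_i)+\varepsilon_i$ with $E[\varepsilon_i\mid\mathcal D]=0$. As in BPK's theorem, the target is

$$\tilde\mu=\frac1{n_1}\sum_{i\in\mathcal I_1}g(Z_i).$$

Under the identification conditions of Ye et al. (2022), this is the expected control outcome of the treated sample. The cluster-only design is the special case with no $X_i$.

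Fix finite bounds $L<U$ for the weights; $L=0$ is allowed. Let $M_0=n^{-1}\sum_{i\in\mathcal I_0}\mathrm{Law}(Z_i)$, and define $M_1$ in the same way from $\mathcal I_1$.

**Assumption 1.** For some $\delta>0$:

1. $\max_\ell p_\ell\to0$, $\omega_n\to0$, and $n_1\ge\delta n$.
2. Covariates are independent across clusters.
3. $dM_1=\gamma^*dM_0$ for a measurable function $\gamma^*$ with $L+\delta\le\gamma^*\le U-\delta$.
4. $\liminf_n M_0(O)>0$ for every nonempty open $O\subset\mathcal Z$.

The function $\gamma^*$ is the odds of treatment, so part 3 is an overlap condition. Only the pooled distributions are restricted. Clusters need not be identically distributed, and their covariates may be related to their sizes.

## 3 Approximate Balancing Weights and Their Imbalance

### 3.1 The weights

Let $\mathcal H$ be a reproducing kernel Hilbert space on $\mathcal Z$ with continuous feature map $\psi$, so that $f(z)=\langle f,\psi(z)\rangle$. For a fixed $B>0$, the outcome model is
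$$\mathcal M=\{\alpha+f:\alpha\in\mathbb R,\ \|f\|\le B\}.$$
Let $\Gamma=\{\gamma\in[L,U]^{\mathcal I_0}:\sum_i\gamma_i=n_1\}$, and put

$$b(\gamma)=\frac1{n_1}\Big[\sum_{i\in\mathcal I_0}\gamma_i\psi(Z_i)-\sum_{i\in\mathcal I_1}\psi(Z_i)\Big],\qquad \mathrm{pen}(\gamma)=\frac1{n_1^2}\sum_{A_\ell=0}\Big[(1-\rho)\sum_{J_i=\ell}\gamma_i^2+\rho\Big(\sum_{J_i=\ell}\gamma_i\Big)^2\Big].$$

BPK's weights, with bounds on each unit's weight as in their proof, are any $\mathcal D$-measurable solution

$$\hat\gamma\in\arg\min_{\gamma\in\Gamma}\ \|b(\gamma)\|^2+\lambda_n\,\mathrm{pen}(\gamma),\tag{2}$$

where $\lambda_n\ge0$ is non-random. The estimator is $\hat\mu=n_1^{-1}\sum_{\mathcal I_0}\hat\gamma_iY_i$. Write $\hat b=b(\hat\gamma)$. If $g=\alpha+f$, then

$$\hat\mu-\tilde\mu=\langle f,\hat b\rangle+\frac1{n_1}\sum_{i\in\mathcal I_0}\hat\gamma_i\varepsilon_i.\tag{3}$$

The worst-case imbalance over $\mathcal M$ is therefore $B\|\hat b\|$.

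### 3.2 Three model classes

We consider three cases, each with its own index $R_n$. The sums run over treated and control clusters.

**(F) Finitely many features.** The space $\mathcal H$ is finite dimensional, and $R_n=0$.

**(K) Any continuous kernel.** Nothing more is assumed, and $R_n=\sum_\ell p_\ell^2$.

**(S) Sobolev smoothness.** Here $\mathcal Z=[0,1]^{d_w}\times[0,1]^{d_x}$, with $d_w\ge1$ and $d=d_w+d_x$. We assume the following, with constants independent of $n$:

- $\mathcal H$ embeds continuously in the Sobolev space $H^s(\mathcal Z)$ for some real $s>d/2$.
- $M_0$ has a density bounded above and away from zero.
- Given a latent cluster variable that determines $W_\ell$, the $X_i$ in cluster $\ell$ are independent with bounded densities.

In this case $R_n=\sum_\ell p_\ell^{1+2s/d_w}$.

The last condition in (S) can be dropped in Proposition 1 and Theorem 1 if $d_w$ is replaced by $d$ in $R_n$.

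### 3.3 How much imbalance remains?

**Proposition 1.** *Suppose Assumption 1 holds, $\lambda_n$ is bounded, and $R_n=O(v_n)$. Then $\langle f,\hat b\rangle=o_p(\sqrt{v_n})$ for each fixed $f\in\mathcal H$. In addition,*

$$\begin{aligned}
\|\hat b\|&=O_p(v_n)&&\text{in case (F)},\\
\|\hat b\|^2&\le C\lambda_nv_n+o_p(v_n)&&\text{in case (K)},\\
E\|\hat b\|^2&\le C\big(R_n+n^{-2s/d}+\lambda_nv_n\big)&&\text{in case (S)}.
\end{aligned}$$

*The last bound does not require $R_n=O(v_n)$.*

Since $s>d/2$, the term $n^{-2s/d}$ is always $o(v_n)$. The number of unit-level covariates thus has no effect on the permitted cluster sizes.

## 4 Inference

### 4.1 Variance Estimation and Asymptotic Normality

Let $V=\mathrm{Var}(\hat\mu\mid\mathcal D)$, and let $\varepsilon^{(\ell)}$ be the residual vector of control cluster $\ell$.

**Assumption 2.** Given $\mathcal D$, the vectors $\varepsilon^{(\ell)}$ are independent, and:

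1. There is a fixed nonincreasing function $\tau$, with $\tau(0)<\infty$ and $\tau(t)\to0$ as $t\to\infty$, such that $E[\zeta^2\mathbb 1\{|\zeta|>t\}\mid\mathcal D]\le\tau(t)$ whenever $\zeta=u^\top\varepsilon^{(\ell)}/\sqrt{\kappa_\ell}$ for a $\mathcal D$-measurable unit vector $u$.
2. For some $c>0$, $P(V\ge cv_n)\to1$.

This assumption says that the analyst's design effects have the right order. Part 1 holds in the random-effects model if the standardized components have bounded moments of some order above two. If $\rho$ is bounded away from zero, or the sizes are bounded, it holds under arbitrary within-cluster dependence whenever the $\varepsilon_i^2$ are conditionally uniformly integrable. Indeed, $\zeta^2$ is then at most a constant times the cluster average of $\varepsilon_i^2$.

For part 2, suppose $\mathrm{Cov}(\varepsilon^{(\ell)}\mid\mathcal D)\succeq c\{(1-\rho)I+\rho\mathbf 1\mathbf 1^\top\}$, so that $V\ge c\,\mathrm{pen}(\hat\gamma)$. Part 2 then holds if $L>0$. It also holds if the control cluster sizes have a bounded coefficient of variation, because Cauchy–Schwarz gives $\mathrm{pen}(\gamma)\ge(1-\rho)/n_0+\rho/m_0$, where $m_0$ is the number of control clusters.

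To estimate $V$, set $\nu_n=\omega_n^{-1/2}$ and let $\hat g=\hat\alpha+\hat f$ minimize

$$\sum_{i\in\mathcal I_0}\frac{(Y_i-\alpha-f(Z_i))^2}{\kappa_{J_i}}+\nu_n\|f\|^2.\tag{4}$$

Then define

$$\hat V=\frac1{n_1^2}\sum_{A_\ell=0}\Big(\sum_{J_i=\ell}\hat\gamma_i\{Y_i-\hat g(Z_i)\}\Big)^2 .$$

No sample splitting is used.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $\lambda_n$ is bounded, and $R_n=O(v_n)$ in one of the cases (F), (K), (S).*

*(a) For every sequence $g=g_n\in\mathcal M$, $\hat V/V\to1$ in probability.*

*(b) For every fixed $g\in\mathcal M$,*
$$\frac{\hat\mu-\tilde\mu}{\sqrt V}\Rightarrow N(0,1)\qquad\text{and}\qquad\frac{\hat\mu-\tilde\mu}{\sqrt{\hat V}}\Rightarrow N(0,1).\tag{5}$$

*(c) The worst-case imbalance is $o_p(\sqrt V)$, and (5) holds for every sequence $g_n\in\mathcal M$, in each of these situations: case (F); case (K) with $\lambda_n\to0$; case (S) with $\lambda_n\to0$ and $R_n=o(v_n)$.*

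Thus $\hat\mu\pm z_{1-\alpha/2}\sqrt{\hat V}$ has asymptotic coverage $1-\alpha$. Under (c) the coverage is uniform over $\mathcal M$.

For $m$ clusters of common size $N$, the condition $R_n=o(v_n)$ in case (S) reads

$$\frac{N}{1+(N-1)\rho}=o\big(m^{2s/d_w-1}\big).$$

If $\rho$ is bounded away from zero, $N$ is unrestricted, and this remains true for every continuous kernel. Gaussian kernels embed in every $H^s$, so they allow any polynomial growth of $N$ even when $\rho=0$. BPK's regularity conditions require $N=o(m)$ in all cases.

The comparison with BPK needs one clarification. In the arXiv version, their Assumption 1(iv) bounds $V$ away from zero, while their other conditions force $V\to0$. We read their conditions as $nV\ge c$ and imbalance $o_p(\sqrt V)$.

Under that reading, a uniformly consistent outcome model is not enough for variance estimation. Take independent standard normal residuals, a common size $N\to\infty$, and $\hat g=g+N^{-1/4}$. The shift contributes at least $N^{-1/2}/m$ to the expectation of the plug-in estimator, whereas $V=O(1/(mN))$. Theorem 1(a) supplies a fit for which the plug-in estimator works.

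### 4.2 When are the clusters too large?

Now let $\mathcal H=H^s(\mathcal Z)$, up to an equivalent norm. Fix any sequence of sizes, treatments and ICCs that satisfies Assumption 1(1) and $L+\delta\le n_1/n_0\le U-\delta$. Call a sequence of distributions *admissible* if:

- it satisfies Assumption 1, possibly with a smaller $\delta$, and the conditions in (S);
- $g_n\in\mathcal M$;
- given $\mathcal D$, the $\varepsilon^{(\ell)}$ are independent Gaussian vectors with covariance $(1-\rho)I+\rho\mathbf 1\mathbf 1^\top$.

**Theorem 2.** *There is $c>0$ for which the following statements hold.*

*(a) For any $\mathcal D$-measurable weights in $\Gamma$, there is an admissible sequence on which the resulting estimator satisfies*
$$P\Big(\big|E[\hat\mu-\tilde\mu\mid\mathcal D]\big|\ge c\sqrt{R_n}\Big)\ge c .$$
*On this sequence, $(\hat\mu-\tilde\mu)/\sqrt V$ does not converge to $N(0,1)$ unless $R_n=o(v_n)$.*

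*(b) Suppose $\max_\ell N_\ell/\min_\ell N_\ell$ is bounded. For any estimator $T$, there is an admissible sequence, with identically distributed $W_\ell$ within each arm, on which*
$$\liminf_n P\Big((T-\tilde\mu)^2\ge c\,v_n\,(R_n/v_n)^{d_w/(2s+d_w)}\Big)\ge\tfrac13 .$$

Combining Theorems 1(c) and 2(a) gives the characterization.

**Corollary 1.** *Suppose $\lambda_n\to0$, and either $L>0$ or the control cluster sizes have a bounded coefficient of variation. Then (5) holds on every admissible sequence if and only if (1) holds.*

Part (b) shows that, for comparable sizes, the threshold is not specific to weighting. When $R_n=O(v_n)$, Proposition 1 gives BPK's estimator an error of $O_p(\sqrt{v_n})$ uniformly over $\mathcal M$. When $R_n/v_n\to\infty$, no method achieves this rate, including methods that use bias correction or unbounded weights.

## 5 Conclusion

We replaced the imbalance hypothesis in BPK's theorem by conditions on the design, gave a consistent variance estimator, and proved that the condition for Sobolev classes is sharp. The hardest studies for these intervals have large clusters, a small ICC, and many cluster-level covariates that enter the outcome nonparametrically.

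The results have limits. Like BPK's theorem, they concern bounded weights and the sample target $\tilde\mu$. Assumption 2 requires design effects of the right order, which the Hansen–Lee conditions used by BPK do not. Proposition 1 makes no assumption on outcomes, however, so it can also be combined with those conditions. Uniformity over an infinite-dimensional $\mathcal M$ is proved only for $\lambda_n\to0$. Choosing $\rho$ from the outcomes, and finding the threshold for arbitrary estimators under very unequal sizes, are left open.

# Supplement: Proofs

Constants $c,C$ do not depend on $n$, and "w.h.p." means with probability tending to one. Integrating Assumption 1(3) gives $L+\delta\le n_1/n_0\le U-\delta$. Hence $n_0\asymp n_1\asymp n$ and
$$c/n\le v_n\le\sum_\ell p_\ell^2\to0.$$
On any fixed box of weights, $\mathrm{pen}\le Cv_n$. Let $\Gamma^\circ$ be defined like $\Gamma$, with the bounds $L+\delta/2$ and $U-\delta/2$. It contains the constant weights $n_1/n_0$.

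## S.1 Two inequalities

For a function $f$ on $\mathcal Z$, let $\bar f$ be its average over the control units, and put

$$\Delta(f)=\frac1{n_0}\sum_{i\in\mathcal I_0}|f(Z_i)-\bar f|,\qquad \mathrm{osc}(f)=\sup f-\inf f.$$

Let $\mathcal H_0$ be the closed span of the differences $\psi(z)-\psi(z')$. Its orthogonal complement consists of constant functions. The sum constraint gives $\hat b\in\mathcal H_0$. Below we also view $\hat b$ as a function on $\mathcal Z$.

**Lemma 1.** *For every $\gamma^\circ\in\Gamma^\circ$,*
$$\|\hat b\|^2+c\,\Delta(\hat b)\le\langle\hat b,b(\gamma^\circ)\rangle+C\lambda_nv_n.\tag{6}$$

*Proof.* Let $u_i$ be the sign of $\hat b(Z_i)$ minus its control average. Set $\gamma'=\gamma^\circ-\frac\delta4(u-\bar u)$, which lies in $\Gamma$. Then

$$\langle\hat b,b(\gamma')\rangle=\langle\hat b,b(\gamma^\circ)\rangle-\frac{\delta n_0}{4n_1}\Delta(\hat b).$$

The derivative of the objective (2) at $\hat\gamma$ in the direction $\gamma'-\hat\gamma$ is nonnegative. By Cauchy–Schwarz, the penalty contributes at most $C\lambda_nv_n$ to this derivative. Thus $\langle\hat b,b(\gamma')-\hat b\rangle\ge-C\lambda_nv_n$, which gives (6). ∎

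**Lemma 2.** *For each $\epsilon>0$ there is $C_\epsilon$ such that, w.h.p.,*
$$\mathrm{osc}(f)\le C_\epsilon\Delta(f)+\epsilon\|f\|\quad\text{for all }f\in\mathcal H.\tag{7}$$
*In case (F), w.h.p., $\|f\|\le C\Delta(f)$ for all $f\in\mathcal H_0$, and $\sup f^2\le Cn_0^{-1}\sum_{\mathcal I_0}f(Z_i)^2$ for all $f\in\mathbb R+\mathcal H$.*

*Proof.* Cover $\mathcal Z$ by finitely many nonempty open sets whose images under $\psi$ have diameter at most $\epsilon/2$. The fraction of control units in each set has variance at most $C\sum p_\ell^2\to0$. By Assumption 1(4), all these fractions exceed some $c_\epsilon>0$ w.h.p. Averaging over the control units in a set that contains $z$ gives
$$|f(z)-\bar f|\le\epsilon\|f\|/2+\Delta(f)/c_\epsilon,$$
which proves (7).

In case (F), osc is a norm on the finite-dimensional space $\mathcal H_0$, so it is equivalent to $\|\cdot\|$ there. Taking $\epsilon$ small in (7) gives $\|f\|\le C\Delta(f)$ on $\mathcal H_0$. Every $f\in\mathbb R+\mathcal H$ is a constant plus an element of $\mathcal H_0$. Hence $\sup|f|\le|\bar f|+\mathrm{osc}(f)\le|\bar f|+C\Delta(f)$, and Cauchy–Schwarz gives the last claim. ∎

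## S.2 An adaptive partition in case (S)

We use two standard results. The first is the Bramble–Hilbert lemma (Dupont and Scott, 1980), combined with the Sobolev embedding. On a cube $Q$ of side $h_Q\le1$, each $f\in H^s$ has a polynomial approximation $P_Q$ of degree less than $s$ with

$$\sup_Q|f-P_Q|\le Ch_Q^{s-d/2}|f|_{s,Q}.\tag{8}$$

Here $|f|_{s,Q}$ is the Sobolev or Slobodeckij seminorm on $Q$. For disjoint cubes, $\sum_Q|f|_{s,Q}^2\le C\|f\|^2$.

The second is Rosenthal's (1970) inequality. For independent centered variables $\chi_\ell$ and $r\ge1$,
$$E\Big|\sum\chi_\ell\Big|^{2r}\le C_r\Big\{\sum E|\chi_\ell|^{2r}+\Big(\sum E\chi_\ell^2\Big)^r\Big\}.$$

Let $\varphi$ be a vector of polynomials that form an $L^2[0,1]^d$-orthonormal basis for degree less than $s$. For a dyadic cube $Q$, let $\varphi_Q$ be $\varphi$ transported affinely to $Q$ and set to zero outside $Q$. Let $N_{\ell Q}$ count the units of cluster $\ell$ in $Q$, and let $N_Q=\sum_\ell N_{\ell Q}$. Define

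$$G_Q=\frac1{n|Q|}\sum_{\mathcal I_0}\varphi_Q(Z_i)\varphi_Q(Z_i)^\top,\qquad e_Q=\frac1{n|Q|}\Big[\sum_{\mathcal I_1}\varphi_Q(Z_i)-\sum_{\mathcal I_0}\gamma^*(Z_i)\varphi_Q(Z_i)\Big].$$

The density bounds give $EG_Q\succeq c_0I$ and $EN_Q\le Cn|Q|$. Assumption 1(3) gives $Ee_Q=0$.

Fix $0<\eta\le\min(1,c_0/2)$. Call $Q$ *good* if

$$\|G_Q-EG_Q\|\le\eta,\qquad\|e_Q\|\le\eta,\qquad|N_Q-EN_Q|\le\eta n|Q|,\qquad\max_\ell N_{\ell Q}\le\eta n|Q|,$$

and *bad* otherwise. On a good cube, $\|G_Q^{-1}\|\le2/c_0$ and $1\le N_Q\le Cn|Q|$, with $C$ independent of $\eta$. Let
$$\Xi=\sum_{Q\text{ bad}}h_Q^{2s}|Q|,$$
where the sum runs over dyadic cubes of all sizes.

**Lemma 3.** *The cube $\mathcal Z$ is good w.h.p., and $E\,\Xi\le C_\eta(R_n+n^{-2s/d})$.*

*Proof.* Fix $Q$ of side $h$, and set

$$\xi_\ell=\frac{N_{\ell Q}}{n|Q|},\qquad\pi_{\ell Q}=E\xi_\ell,\qquad u_\ell=\frac1{nh^d}+\frac{p_\ell}{h^{d_w}} .$$

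Then $\sum_\ell\pi_{\ell Q}\le C$. Given the latent variable of cluster $\ell$, the count $N_{\ell Q}$ is a sum of independent indicators with total mean $\mu\le CN_\ell h^{d_x}$. For an integer $q\ge1$, its conditional $q$th moment is at most $C_q\mu(1+\mu)^{q-1}$. Therefore

$$E\xi_\ell^q\le C_q\,\pi_{\ell Q}\,u_\ell^{q-1}.\tag{9}$$

This is the only use of conditional independence. Without it, $N_{\ell Q}\le N_\ell$ gives (9) with $d$ in place of $d_w$.

Each entry of $G_Q-EG_Q$, $e_Q$ and $(N_Q-EN_Q)/(n|Q|)$ has the form $\sum_\ell(\chi_\ell-E\chi_\ell)$, where the $\chi_\ell$ are independent and $|\chi_\ell|\le C\xi_\ell$. Fix an integer $r>2s$ and split the sum in two.

The part with $u_\ell>1$ has first absolute moment at most $C\sum_{u_\ell>1}\pi_{\ell Q}$. By (9), Rosenthal's inequality and Hölder's inequality, the part with $u_\ell\le1$ has $2r$th moment at most

$$C\sum_{u_\ell\le1}\pi_{\ell Q}u_\ell^{2r-1}+C\Big(\sum_{u_\ell\le1}\pi_{\ell Q}u_\ell\Big)^r\le C\sum_{u_\ell\le1}\pi_{\ell Q}u_\ell^r .$$

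Also, (9) with $q=1$ and $q=r+1$ gives $P(\xi_\ell>\eta)\le C_\eta\pi_{\ell Q}\min(1,u_\ell)^r$. Markov's inequality and a union bound now yield

$$P(Q\text{ is bad})\le C_\eta\sum_\ell\pi_{\ell Q}\min(1,u_\ell)^r .$$

For $Q=\mathcal Z$ the right side tends to zero. For each $h$ we have $\sum_{Q:h_Q=h}|Q|\pi_{\ell Q}=p_\ell$, so

$$E\,\Xi\le C_\eta\sum_\ell p_\ell\sum_{h=1,\frac12,\frac14,\dots}h^{2s}\Big[\min\Big(1,\frac1{nh^d}\Big)^r+\min\Big(1,\frac{p_\ell}{h^{d_w}}\Big)^r\Big].$$

For $0<x\le1$ and $k\ge1$, splitting the geometric series at $h=x^{1/k}$ gives $\sum_hh^{2s}\min(1,xh^{-k})^r\le Cx^{2s/k}$. Apply this with $(x,k)=(1/n,d)$ and $(x,k)=(p_\ell,d_w)$. ∎

When $\mathcal Z$ is good, start from $\mathcal Z$ and split a cube whenever all its $2^d$ children are good. Good cubes have volume at least $1/(Cn)$, so the process stops. It produces a partition $\mathcal P$ into good cubes, each of which has a bad child. Consequently,

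$$\sum_{Q\in\mathcal P}h_Q^{2s}|Q|\le C\,\Xi.\tag{10}$$

## S.3 Proof of Proposition 1

**Comparison weights in case (S).** If $\mathcal Z$ is good, set

$$\gamma_i^\circ=\gamma^*(Z_i)+\varphi_Q(Z_i)^\top G_Q^{-1}e_Q\qquad\text{for }Z_i\in Q\in\mathcal P .$$

For a small fixed $\eta$, the correction is at most $\delta/2$ in absolute value. On each cube of $\mathcal P$, these weights balance all polynomials of degree less than $s$ exactly. In particular they sum to $n_1$, so $\gamma^\circ\in\Gamma^\circ$. By (8), Cauchy–Schwarz and (10),

$$|\langle f,b(\gamma^\circ)\rangle|\le\frac Cn\sum_{Q\in\mathcal P}N_Qh_Q^{s-d/2}|f|_{s,Q}\le C\sum_{Q\in\mathcal P}h_Q^{s}|Q|^{1/2}|f|_{s,Q}\le C\,\Xi^{1/2}\|f\| .$$

If $\mathcal Z$ is bad, then $\Xi\ge1$ and we take constant weights. In either event, $\|b(\gamma^\circ)\|^2\le C\Xi$. Comparing the objective (2) at $\hat\gamma$ and $\gamma^\circ$ gives $\|\hat b\|^2\le C\Xi+C\lambda_nv_n$. Lemma 3 now proves the bound for (S).

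**Comparison weights in cases (F) and (K).** For a bounded measurable Hilbert-space-valued function $\chi$, let $b_\chi$ denote $b$ with $\chi$ in place of $\psi$. At the weights $\gamma^*(Z_i)$, the quantity $b_\chi$ has mean zero. It is a sum of independent cluster terms of norm at most $Cp_\ell\sup\|\chi\|$.

Set $\gamma_i^\circ=\gamma^*(Z_i)+t$, with $t$ chosen to make the sum $n_1$. Taking $\chi=1$ shows that $Et^2\le C\sum p_\ell^2$. Thus $\gamma^\circ\in\Gamma^\circ$ w.h.p., and

$$E\|b_\chi(\gamma^\circ)\|^2\le C\sup_z\|\chi(z)\|^2\sum_\ell p_\ell^2.\tag{11}$$

In case (F), Lemmas 1 and 2 give $c\|\hat b\|\le\|\hat b\|\,\|b(\gamma^\circ)\|+C\lambda_nv_n$ w.h.p. Since $\|b(\gamma^\circ)\|=o_p(1)$, we get $\|\hat b\|=O_p(v_n)$. This proves both claims for (F).

**Bias at a fixed function.** In cases (K) and (S), the condition $R_n=O(v_n)$ gives $\|b(\gamma^\circ)\|=O_p(\sqrt{v_n})$. Inequality (6) then gives $\|\hat b\|=O_p(\sqrt{v_n})$ and $\Delta(\hat b)=O_p(v_n)$. Since $v_n\to0$ and $\epsilon$ in (7) is arbitrary,

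$$\mathrm{osc}(\hat b)=o_p(\sqrt{v_n}).\tag{12}$$

Given $f\in\mathcal H$ and $\epsilon>0$, approximate the projection of $f$ on $\mathcal H_0$ to within $\epsilon$ by a finite combination of differences $\psi(z)-\psi(z')$. Then
$$|\langle f,\hat b\rangle|\le\epsilon\|\hat b\|+C_{f,\epsilon}\,\mathrm{osc}(\hat b).$$
Hence $\langle f,\hat b\rangle=o_p(\sqrt{v_n})$.

**Worst-case imbalance in case (K).** Choose a finite Borel partition $\{O_j\}$ of $\mathcal Z$ and points $z_j$ such that $\psi_\epsilon=\sum_j\mathbb 1_{O_j}\psi(z_j)$ is uniformly within $\epsilon$ of $\psi$. Because $\sum_jb_{\mathbb 1_{O_j}}(\gamma^\circ)=0$,

$$|\langle\hat b,b(\gamma^\circ)\rangle|\le\|\hat b\|\,\|b_{\psi-\psi_\epsilon}(\gamma^\circ)\|+\mathrm{osc}(\hat b)\sum_j|b_{\mathbb 1_{O_j}}(\gamma^\circ)| .$$

By (11), the first term is $\epsilon\,O_p(v_n)$, with a bound that is uniform in $\epsilon$. By (11) and (12), the second term is $o_p(v_n)$ for each $\epsilon$. The left side is therefore $o_p(v_n)$, and (6) completes the proof. ∎

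## S.4 Proof of Theorem 1

**The noise term.** Let $\hat\gamma^\ell\in\mathbb R^{\mathcal I_0}$ equal $\hat\gamma$ on control cluster $\ell$ and zero elsewhere. Put $T_\ell=(\hat\gamma^\ell)^\top\varepsilon/n_1$. Then $T_\ell=c_\ell\zeta_\ell$, where $\zeta_\ell$ is as in Assumption 2(1) and $c_\ell^2\le CN_\ell\kappa_\ell/n^2$. It follows that $V\le Cv_n$ and that, for every $x>0$,

$$\sum_\ell E\big[T_\ell^2\mathbb 1\{|T_\ell|>x\sqrt{v_n}\}\mid\mathcal D\big]\le Cv_n\,\tau\big(x/\sqrt{C\omega_n}\big)=o(v_n).\tag{13}$$

Since $V\ge cv_n$ w.h.p., the Lindeberg–Feller theorem applies conditionally on $\mathcal D$. It gives $\sum_\ell T_\ell/\sqrt V\Rightarrow N(0,1)$.

Next, truncate each $T_\ell$ at $x\sqrt{v_n}$. The sum of the truncated squares has conditional variance at most $x^2v_nV$, and (13) controls the remainder. As $x$ is arbitrary,

$$\sum_\ell T_\ell^2=V+o_p(v_n).\tag{14}$$

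By (3) and Proposition 1, parts (b) and (c) now follow once we prove (a).

**The ridge fit.** Let $D=\mathrm{diag}(\kappa_{J_i})_{i\in\mathcal I_0}$, and write $\|u\|_D^2=u^\top Du$, with $\|u\|_{D^{-1}}$ defined likewise. The fitted values from (4) are $SY$ for a $\mathcal D$-measurable matrix $S$. With $\mathbf g=(g(Z_i))_{i\in\mathcal I_0}$, the residual vector is $\varepsilon+(I-S)\mathbf g-S\varepsilon$. By (14) and the triangle inequality, it suffices to show

$$\sum_\ell\{(\hat\gamma^\ell)^\top(I-S)\mathbf g\}^2=o(n^2v_n)\qquad\text{and}\qquad\sum_\ell\{(\hat\gamma^\ell)^\top S\varepsilon\}^2=o_p(n^2v_n).\tag{15}$$

For the data $\mathbf g$, evaluating (4) at $g$ itself gives $\|(I-S)\mathbf g\|_{D^{-1}}^2\le\nu_nB^2$. Apply Cauchy–Schwarz within each cluster. The first sum in (15) is then at most
$$\nu_nB^2\max_\ell\|\hat\gamma^\ell\|_D^2\le C\nu_n\omega_nn^2v_n=o(n^2v_n).$$

For the second sum, write $\Psi u=\sum_iu_i\psi(Z_i)$. For any data $y$, the first-order condition in (4) gives $\|Sy\|_{D^{-1}}^2+\nu_n\|\hat f\|^2=y^\top D^{-1}Sy$. Hence both $\|Sy\|_{D^{-1}}$ and $\sqrt{\nu_n}\|\hat f\|$ are at most $\|y\|_{D^{-1}}$.

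If $u$ and $\tilde u$ have the same sum, then $u^\top Sy=\tilde u^\top Sy+\langle\hat f,\Psi(u-\tilde u)\rangle$. Taking the supremum over $\|y\|_{D^{-1}}\le1$ gives

$$\|S^\top u\|_D\le\|\tilde u\|_D+\nu_n^{-1/2}\|\Psi(u-\tilde u)\|.\tag{16}$$

We claim that for each small $\eta>0$ there are, w.h.p., vectors $\tilde\gamma^\ell$ with the same sums as $\hat\gamma^\ell$ such that

$$\max_i\sum_\ell(\tilde\gamma_i^\ell)^2\le C\eta,\qquad\sum_\ell\|\Psi(\hat\gamma^\ell-\tilde\gamma^\ell)\|^2=O_p(n^2v_n),\tag{17}$$

where $C$ does not depend on $\eta$.

Assumption 2(1) gives $\mathrm{Cov}(\varepsilon\mid\mathcal D)\preceq CD$, and $\mathrm{tr}\,D=n^2v_n$. By (16) and (17), the conditional mean of the second sum in (15) is at most
$$C\sum_\ell\|S^\top\hat\gamma^\ell\|_D^2\le C\eta\,n^2v_n+\nu_n^{-1}O_p(n^2v_n).$$
Since $\nu_n\to\infty$ and $\eta$ is arbitrary, Markov's inequality gives (15). It remains to prove (17).

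*Case (K).* Spread the total weight of cluster $\ell$ evenly over all control units. Then $|\tilde\gamma_i^\ell|\le Cp_\ell$ and $\|\Psi(\hat\gamma^\ell-\tilde\gamma^\ell)\|\le CN_\ell$. Both bounds follow, because $\sum p_\ell^2\to0$ and $\sum p_\ell^2=O(v_n)$.

*Case (F).* Let $\varphi$ be a basis of $\mathbb R+\mathcal H$, and let $G=n^{-1}\sum_{\mathcal I_0}\varphi(Z_i)\varphi(Z_i)^\top$. By Lemma 2, $G\succeq cI$ w.h.p. Take
$$\tilde\gamma_i^\ell=\varphi(Z_i)^\top G^{-1}\frac1n\sum_{J_k=\ell}\hat\gamma_k\varphi(Z_k).$$
Then $|\tilde\gamma_i^\ell|\le Cp_\ell$, the sums agree, and $\Psi(\hat\gamma^\ell-\tilde\gamma^\ell)=0$.

*Case (S).* Use the partition $\mathcal P$ for the given $\eta$. For $Z_i\in Q\in\mathcal P$, take
$$\tilde\gamma_i^\ell=\varphi_Q(Z_i)^\top G_Q^{-1}\frac1{n|Q|}\sum_{J_k=\ell}\hat\gamma_k\varphi_Q(Z_k).$$
Then $|\tilde\gamma_i^\ell|\le CN_{\ell Q}/(n|Q|)$. Since $Q$ is good, $\sum_\ell(\tilde\gamma^\ell_i)^2\le C\eta N_Q/(n|Q|)\le C\eta$.

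On each $Q$, the vector $\hat\gamma^\ell-\tilde\gamma^\ell$ annihilates polynomials of degree less than $s$, and its absolute sum is at most $CN_{\ell Q}$. By (8) and (10),

$$\sum_\ell\|\Psi(\hat\gamma^\ell-\tilde\gamma^\ell)\|^2\le C\sum_{Q\in\mathcal P}h_Q^{2s-d}\sum_\ell N_{\ell Q}^2\le Cn^2\,\Xi .$$

Lemma 3 shows that this is $O_p(n^2v_n)$. ∎

## S.5 Proof of Theorem 2

Let $a=2s/d_w>1$. In both constructions the $X_i$ are independent and uniform, the function $g$ depends only on $w$, and the treated outcomes are zero. Cubes now lie in $[0,1]^{d_w}$.

Fix a nonzero $\phi\in C_c^\infty((0,1)^{d_w})$ with $\int\phi=0$ and $|\phi|\le1$. Let $\phi_Q$ be its affine copy on $Q$. For disjoint cubes, scaling gives

$$\Big\|\sum_Qc_Q\phi_Q\Big\|^2+\Big\|\sum_Qc_Q\phi_Q^2\Big\|^2\le C\sum_Qc_Q^2|Q|^{1-a}.\tag{18}$$

For non-integer $s$, this uses the fact that at most two summands enter the difference quotient at any pair of points.

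Let $F=\sum_Q\sigma_Q\phi_Q$, where the $\sigma_Q$ are independent uniform signs. The function $F^2$ does not depend on the signs. In each construction, one arm has a uniform pooled density and the other has pooled density $1+\epsilon F$. For a small fixed $\epsilon>0$, Assumption 1 then holds with $\delta/2$, and so do the conditions in (S).

**Part (a).** Let $\bar p_\ell$ be the share of cluster $\ell$ within its own arm. Let $j$ be the arm with the larger value of $\sum\bar p_\ell^{1+a}$, and call that value $R$. Then $R\le1$ and $R\asymp R_n$.

Fix a large integer $K$. Give each cluster $\ell$ in arm $j$ a set of $K$ dyadic cubes of common volume $t_\ell\in(2^{-d_w}\bar p_\ell/K,\ \bar p_\ell/K]$. The total volume is at most one, so all cubes can be placed disjointly by taking them in decreasing order of size. Extend them to a partition of $[0,1]^{d_w}$ into sets $O_\ell$ of volume $\bar p_\ell$, where $O_\ell$ contains the cubes of cluster $\ell$.

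Given the signs, draw the $W_\ell$ independently. In arm $j$, use the density $(1+\epsilon F)/\bar p_\ell$ on $O_\ell$. In the other arm, use the uniform density. Bayes' rule gives

$$E[\sigma_Q\mid\mathcal D]=\epsilon\,\phi_Q(W_\ell)\qquad\text{for }Q\subset O_\ell.\tag{19}$$

Let $H=\bar p_\ell^{\,a}$ on $O_\ell$, and define

$$f=\begin{cases}HF,&j=1,\\ H(F-\epsilon F^2),&j=0,\end{cases}\qquad\beta=\langle f,b(\gamma)\rangle,$$

where $\gamma$ denotes the given weights. By (18), $\|f\|^2\le C_KR$. Also $\int HF^2\ge c_1R$, with $c_1$ independent of $K$.

We first show that $|E\beta|\ge cR$, where the expectation includes the signs.

- If $j=0$, then (19) gives $E[f(W_\ell)\mid\mathcal D]=0$ for every control cluster. The weighted control average of $f$ has mean zero, whatever the weights. The treated average has mean $-\epsilon\int HF^2$. Hence $E\beta\ge\epsilon c_1R$.
- If $j=1$, the treated average has mean $\int HF(1+\epsilon F)=\epsilon\int HF^2$. By (19), $E[f(w)\mid\mathcal D]$ vanishes unless $w$ lies in a cube containing a treated cluster, and it is at most $H(w)$ in absolute value. The controls are uniform and independent of the treated clusters, and the weights are bounded. The weighted control average thus has mean at most $C\sum_\ell\bar p_\ell^{\,a}t_\ell\le CR/K$ in absolute value. For large $K$, $|E\beta|\ge\epsilon c_1R/2$.

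Next we bound the second moment. We have $|\beta|\le C\sum_\ell\bar p_\ell H(W_\ell)$, where the sum runs over both arms. Arm $j$ contributes exactly $R$ to this sum. The other arm contributes a variable with mean $\int H=R$ and variance at most

$$\Big(\sum_{A_k\ne j}\bar p_k^2\Big)\int H^2\le R^{1/a}\cdot R\,\sup H\le R^{1+1/a+a/(1+a)}\le R^2 .$$

The first step uses Jensen's inequality and the choice of $j$. The second uses $\bar p_\ell^{1+a}\le R$ in arm $j$. Thus $E\beta^2\le CR^2$.

The Paley–Zygmund inequality now gives $P(|\beta|\ge cR)\ge c$. The same bound holds for at least one fixed choice of signs. With those signs, take $g=Bf/\sqrt{C_KR}\in\mathcal M$. This proves the bound on the conditional bias.

Finally, $0<V\le Cv_n$. The statistic $(\hat\mu-\tilde\mu)/\sqrt V$ equals the standardized conditional bias plus an independent $N(0,1)$ variable. If it converged to $N(0,1)$, factoring characteristic functions would force the standardized bias to zero in probability. By the bound just proved, this requires $R_n=o(v_n)$.

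**Part (b).** For comparable sizes, $R_n\asymp m^{-a}$ and $\sum_{A_\ell=0}N_\ell/\kappa_\ell\asymp1/v_n$. Choose a dyadic side $h$ with $mh^{2s+d_w}\asymp v_n$, and use all dyadic cubes of that side.

Given the signs, draw the $W_\ell$ independently, with the uniform density for controls and the density $1+\epsilon F$ for treated clusters. Let $H=c_2h^s$ for a small constant $c_2$. By (18), both $HF$ and $-HF$ lie in $\mathcal M$. Let $P_+$ and $P_-$ be the laws of the data under $g=HF$ and $g=-HF$, averaged over the signs.

Given the signs, $\tilde\mu$ has mean $\pm\epsilon H\int\phi^2$ and variance $O(H^2/m)$. Thus

$$\tilde\mu/H\to\pm\epsilon\textstyle\int\phi^2\qquad\text{in probability under }P_\pm.\tag{20}$$

Call a cube *occupied* if it contains a treated cluster. Let $\sigma'$ be $\sigma$ with the signs on all unoccupied cubes reversed. The likelihood of $\mathcal D$ involves only the signs on occupied cubes, so $(\sigma',\mathcal D)$ and $(\sigma,\mathcal D)$ have the same law. We may therefore generate $P_-$ from $(\sigma,\mathcal D)$ using the regression function $-HF_{\sigma'}$. This function agrees with $HF_\sigma$ on unoccupied cubes and differs from it by at most $2H$ elsewhere.

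Shifting all the means in cluster $\ell$ by $t$ has Kullback–Leibler divergence $t^2N_\ell/(2\kappa_\ell)$. A control cluster falls in an occupied cube with probability at most $mh^{d_w}$. Marginalizing over the signs cannot increase the divergence, so

$$\mathrm{KL}(P_+\|P_-)\le2H^2\,mh^{d_w}\sum_{A_\ell=0}\frac{N_\ell}{\kappa_\ell}\le Cc_2^2 .$$

For small $c_2$, Pinsker's inequality bounds the total variation distance by $1/4$. Hence $P_+(T\le0)+P_-(T>0)\ge3/4$.

By (20), under one of the two mixtures, $|T-\tilde\mu|\ge\frac12\epsilon H\int\phi^2$ with probability at least $3/8-o(1)$. The same holds for some fixed choice of signs. Since

$$H^2\asymp(v_n/m)^{a/(1+a)}\asymp v_n\,(R_n/v_n)^{1/(1+a)}$$

and $1/(1+a)=d_w/(2s+d_w)$, the claim follows. ∎
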